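# Frustration Increases Entropy: A Fractional Griffiths Inequality & the Exact Weights of Fractional Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

For an attractive Ising model, some edge weight between those of the Tree Re-Weighted (TRW) and Belief Propagation (BP) approximations returns the exact partition function $Z$. Behjoo and Chertkov hypothesized that the same weight gives asymptotically exact marginals. Comparing these two kinds of exactness leads us to a general inequality for ferromagnets. Let $W$ be the log-ratio of the partition functions of a ferromagnet and of the same model with some signs reversed. We prove that $W$ is superadditive under *fractional* packings of the couplings, where the Griffiths inequalities give only integer packings. Consequently, **among all Ising models with given absolute values of the couplings, the ferromagnet has the least entropy at every temperature**, and every frustrated model has strictly more. This holds with fields and multi-spin interactions, for all Rényi entropies, and for Potts models and linear codes. We also obtain monotonicity of the surface tension in temperature, tree re-weighted lower bounds on marginals, and sharp power inequalities for random-cluster measures. For zero-field ferromagnets, we show that the edge weights which reproduce the true marginals move monotonically from BP to the forest polytope as the model is cooled. They overestimate $Z$ on every graph with a cycle. On random grids, no choice of weights makes both the free energy and the edge marginals asymptotically exact.

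## 1 Introduction

Variational inference replaces the entropy of a graphical model by an expression in node and edge beliefs. Belief Propagation (BP) subtracts the full mutual information of each edge from the sum of the node entropies (Yedidia et al., 2005). The Tree Re-Weighted (TRW) approximation subtracts only a fraction of it and bounds the partition function $Z$ from above (Wainwright et al., 2005). For attractive Ising models, BP bounds $Z$ from below (Ruozzi, 2012).

Behjoo & Chertkov (2024) joined the two approximations by a line of Fractional Belief Propagation (FBP) schemes and deduced that a point $\lambda_*$ of this line gives $Z$ exactly. They hypothesized that, in large systems, it also gives the marginals.

One can approach this hypothesis from the other side, by choosing the weights that give the exact marginals and asking what they give for $Z$. In zero field the error in $\log Z$ is

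$$
\sum_{\{a,b\}}J_{ab}\int_0^1\big[\tanh\big(tK_{ab}(J)\big)-\tanh K_{ab}(tJ)\big]\,dt,
\qquad K_{ab}(J)=\operatorname{artanh}\langle x_ax_b\rangle_J .
$$

The quantity $2K_{ab}$ is the free energy of a domain wall forced between $a$ and $b$. The integrand is nonnegative if such a wall never lowers the entropy. This raises a basic question: **can frustrating a ferromagnet ever lower its entropy?** Frustration raises both the energy and the free energy, but the entropy depends on their difference. We show that the answer is no, as a special case of a packing inequality.

### 1.1 Relation to Prior Work

- The inequalities of Griffiths (1967), Kelly & Sherman (1968) and Ginibre (1970) imply that the free energy cost of frustration is increasing and superadditive in the couplings. This compares Rényi entropies of orders $2,3,\dots$ and their reciprocals. It does not compare nearby temperatures, which the Shannon entropy requires.

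- For the axis direction of the nearest-neighbor Ising model, the surface tension $\tau$ and spontaneous magnetization $m$ satisfy $\tau\le 2m^2$ (Bricmont et al., 1980) and $d(\beta\tau)/d\beta\ge 2m^2$ (Lebowitz & Pfister, 1981); see Pfister (2009). Together these imply that $\tau$ is non-decreasing in $\beta$. This is the closest earlier instance of our entropy theorem that we know. It concerns two-body Ising interactions frustrated through the boundary condition.

- For independent percolation, the inequality $h(p^\gamma)\le h(p)^\gamma$ for probabilities of increasing events goes back to Birnbaum et al. (1966). The corresponding inequality for subgraphs follows from Shearer's lemma (Chung et al., 1986) and Finner (1992). Grimmett & Piza (1997) obtained a power inequality for random-cluster measures with a non-sharp exponent. Our proof combines Shearer's use of the entropy chain rule with the sequential sampling of monotone measures used by Graham & Grimmett (2006).

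- Sullivan (1967) showed that a binary linear code is the most probable of its cosets under Bernoulli noise. Wu (2026) studies the entropy of the noise conditioned on a coset and discusses its relation to the Griffiths inequalities. Our theorem identifies the coset of least entropy.

- Edge-dependent fractional weights were introduced by Wiegerinck & Heskes (2002). Our bound on the exact weights is an Ising analogue of Foster's (1949) theorem on effective resistances. Its zero-temperature limit is a known inequality for edge connectivities (see Benczúr & Karger, 2015).

### 1.2 This Manuscript's Contribution

Section 2 gives the definitions. Section 3 contains the general results, which hold in finite volume and at every temperature:

- Theorem 3.1, proved in Appendix A, is the fractional Griffiths inequality.
- Theorems 3.2 and 3.3 show that the free energy cost of frustration decreases with temperature and that frustration strictly increases entropy.
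- Corollaries 3.4 and 3.5 give re-weighted lower bounds on marginals and power inequalities for monotone events.

Section 4 applies these results to FBP for zero-field ferromagnets:

- Theorem 4.1 locates the weights that give exact marginals.
- Theorems 4.2 and 4.3 show that these weights overestimate $Z$, and that no other weights avoid the conflict.

Section 5 works out examples, including a counterexample to the edge-marginal part of the hypothesis above. Section 6 lists open questions.

## 2 Technical Preliminaries

Inequalities between vectors are meant coordinatewise.

### 2.1 Ising Models and Frustration: the formulation

Let $\mathcal V$ be a set of $N$ nodes and $\mathcal E$ a finite family of nonempty subsets of $\mathcal V$. For $x\in\{\pm1\}^{\mathcal V}$ and $A\subseteq\mathcal V$, write $x_A=\prod_{a\in A}x_a$. The Ising model with couplings $J\in\mathbb R^{\mathcal E}$ is

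$$
p(x|J)=\frac1{Z(J)}\exp\Big(\sum_{e\in\mathcal E}J_ex_e\Big). \tag{1}
$$

Singletons in $\mathcal E$ represent fields, and $\langle\cdot\rangle_J$ denotes expectation. The model is *attractive*, or ferromagnetic, if $J\ge0$. It is *frustrated* if no $x$ satisfies $J_ex_e\ge0$ for all $e$.

We work in a wider class. Let $\Gamma$ be a finite group. For each $e$ in a finite set $\mathcal E$, let $\Gamma_e$ be a proper subgroup and $C_e$ a left coset of $\Gamma_e$. The *coset model* with strengths $L\in[0,\infty)^{\mathcal E}$ is

$$
p_C(x|L)=\frac1{Z_C(L)}\exp\Big(\sum_eL_e\mathbf 1[x\in C_e]\Big),\qquad x\in\Gamma .
$$

It is frustrated if the cosets $C_e$ with $L_e>0$ have no common point. Its ferromagnetic version, denoted $p_0$ and $Z_0$, has $C_e=\Gamma_e$ for all $e$. The *frustration free energy* is

$$
W(L)=\log\frac{Z_0(L)}{Z_C(L)} . \tag{2}
$$

Three cases are of particular interest.

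- **Ising models.** Take $\Gamma=\{\pm1\}^{\mathcal V}$, $C_e=\{x:x_e=s_e\}$ with $s_e=\pm1$, and $J_e=s_eL_e/2$. Then $W=\log\big(Z(|J|)/Z(J)\big)$.
- **Potts models.** Take $\Gamma=\mathbb Z_q^{\mathcal V}$, with cosets $\{x_a-x_b=s_{ab}\}$ for bonds and $\{x_a=s_a\}$ for fields or boundary conditions.
- **Linear codes.** Take $\Gamma$ to be a code with no identically zero coordinate, and let $C_e$ fix coordinate $e$ to the symbol $s_e$. Then $p_C$ is the posterior after the word $s$ is received over a $q$-ary symmetric channel.

The Rényi entropy is $H_\alpha(p)=(1-\alpha)^{-1}\log\sum_xp(x)^\alpha$. The Shannon entropy $H=H_1$ and the min-entropy $H_\infty$ are its limits.

### 2.2 Cluster Formulation

A *cluster system* on $\mathcal E$ is a pair $(Q,D)$ with the following properties. The function $Q:2^{\mathcal E}\to(0,\infty)$ is non-increasing and log-supermodular, that is,

$$
Q(\omega\cup\xi)\,Q(\omega\cap\xi)\ge Q(\omega)\,Q(\xi).
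$$

The family $D\subseteq2^{\mathcal E}$ is nonempty and closed under taking subsets. For $L\ge0$ we set

$$
\mu_L(\omega)\propto Q(\omega)\prod_{e\in\omega}(\mathrm e^{L_e}-1),\qquad W(L)=-\log\mu_L(D). \tag{3}
$$

Since $\emptyset\in D$, the function $W$ is finite and smooth. The random-cluster measure of a graph, with $q\ge1$, is the case $Q(\omega)=q^{\mathsf n(\omega)}$, where $\mathsf n(\omega)$ counts connected components (Grimmett, 2006).

**Lemma 2.1** [Cluster Representations].

(a) For every coset model, the function (2) has the form (3).

(b) For $J\ge0$ and $A\ne\emptyset$, let $K_A(J)=\operatorname{artanh}\langle x_A\rangle_J$. Then $2K_A(J)=W(2J)$ for a cluster system that does not depend on $J$.

*Proof.* (a) Put $\Gamma_\omega=\bigcap_{e\in\omega}\Gamma_e$, with $\Gamma_\emptyset=\Gamma$, and let $Q(\omega)=|\Gamma_\omega|$. This function is non-increasing. The subgroup $\Gamma_{\omega\cap\xi}$ contains the product set $\Gamma_\omega\Gamma_\xi$, which has $|\Gamma_\omega||\Gamma_\xi|/|\Gamma_{\omega\cup\xi}|$ elements. Hence $Q$ is log-supermodular.

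The Fortuin–Kasteleyn expansion $\mathrm e^{L_e\mathbf 1[x\in C_e]}=1+(\mathrm e^{L_e}-1)\mathbf 1[x\in C_e]$ gives

$$
Z_C(L)=\sum_\omega\Big|\bigcap_{e\in\omega}C_e\Big|\prod_{e\in\omega}(\mathrm e^{L_e}-1).
$$

Each intersection is either empty or a coset of $\Gamma_\omega$. Thus $Z_C/Z_0=\mu_L(D)$, where $D$ consists of the $\omega$ whose intersection is nonempty.

(b) We have $2K_A=\log\big(p(x_A=1)/p(x_A=-1)\big)$. Repeat the argument with $Q(\omega)=|\Gamma_\omega\cap\{x_A=1\}|$ and $D=\{\omega:\Gamma_\omega\cap\{x_A=-1\}\ne\emptyset\}$. ∎

### 2.3 Fractional Variational Formulation

Whenever FBP is discussed, $(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge2$, all $J_e$ are positive, and there is no field. Locally consistent beliefs $\mathcal B$ have the form

$$
\mathcal B_a=\tfrac12(1+m_ax_a),\qquad 
\mathcal B_e=\tfrac14(1+m_ax_a+m_bx_b+m_ex_ax_b)\ge0,\qquad e=\{a,b\}.
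$$

For weights $\rho\in(0,\infty)^{\mathcal E}$, and with $I$ denoting mutual information, define

$$
\Phi_\rho(\mathcal B)=\sum_eJ_em_e+\sum_aH(\mathcal B_a)-\sum_e\rho_eI(\mathcal B_e),
\qquad \log Z^{(\rho)}=\max_{\mathcal B}\Phi_\rho(\mathcal B). \tag{4}
$$

BP has $\rho\equiv1$. TRW takes $\rho$ in the convex hull of the spanning trees. Behjoo & Chertkov (2024) use the segment between these two choices.

An *FBP fixed point* is a stationary point of $\Phi_\rho$ with strictly positive beliefs. Every maximizer is a fixed point. Indeed, if $\mathcal B_a$ is a point mass, perturb it by $\varepsilon$ while keeping the adjacent edge beliefs in product form. If the node beliefs are positive but $\mathcal B_e$ has a zero, mix it with $\varepsilon$ times the product of its marginals. Either change gains order $\varepsilon\log(1/\varepsilon)$ and loses only $O(\varepsilon)$.

Stationarity in $m_e$ reads

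$$
k(\mathcal B_e)=\frac{J_e}{\rho_e},\qquad 
k(b):=\frac14\log\frac{b(+,+)\,b(-,-)}{b(+,-)\,b(-,+)} . \tag{5}
$$

By spin-flip symmetry, the point $m_a=0$, $m_e=\tanh(J_e/\rho_e)$ is always a fixed point. We call it the *symmetric* fixed point. Its value is

$$
N\log2+\sum_e\rho_e\log\cosh(J_e/\rho_e). \tag{6}
$$

## 3 Properties of the Frustration Free Energy

**Theorem 3.1** [Fractional Griffiths Inequality]. For every cluster system and every $L\ge0$, there is a vector $y\ge0$ such that

$$
W(L)=\sum_ey_eL_e,\qquad W(L')\le\sum_ey_eL'_e\quad\text{for all }0\le L'\le L. \tag{7}
$$

Consequently, for finitely many vectors $0\le L^{(i)}\le L$ and real numbers $\theta_i\ge0$,

$$
\sum_i\theta_iL^{(i)}\le L\quad\Longrightarrow\quad \sum_i\theta_iW(L^{(i)})\le W(L). \tag{8}
$$

*Proof.* See Appendix A. ∎

*Remark.* The sum of the $\theta_i$ may exceed one. The inequality is not a form of Jensen's inequality, since $W$ is in general not concave (Section 5.1).

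**Theorem 3.2** [Monotonicity in Temperature]. Let $w(\beta)=W(\beta L)$. Then $w(\beta)/\beta$ is non-decreasing on $(0,\infty)$. Suppose in addition that $D\ne2^{\mathcal E}$, and that $L_e>0$ and $Q(\{e\})<Q(\emptyset)$ for all $e$. Then $\beta w'(\beta)>w(\beta)$ for every $\beta>0$.

*Proof.* Applied at $\beta L$, Eq. (7) gives $w(t\beta)\le t\,w(\beta)$ for $0<t\le1$. The strict inequality is proved in Appendix A.4. ∎

**Theorem 3.3** [Frustration Increases Entropy]. For every coset model, every $L\ge0$ and every $\alpha\in(0,\infty]$,

$$
H_\alpha\big(p_C(\cdot|L)\big)\ge H_\alpha\big(p_0(\cdot|L)\big),
$$

with equality if and only if the model is not frustrated. In particular, every frustrated Ising model satisfies

$$
H\big(p(\cdot\,|\,\beta J)\big)>H\big(p(\cdot\,|\,\beta|J|)\big)\qquad\text{for all }\beta>0 .
$$

*Proof.* Discard the terms with $L_e=0$. If the cosets have a common point, left multiplication by that point carries $p_0$ to $p_C$, so the entropies agree.

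Otherwise $D\ne2^{\mathcal E}$, and $Q(\{e\})=|\Gamma_e|<|\Gamma|=Q(\emptyset)$. The strict form of Theorem 3.2 therefore applies. Since $\sum_xp_C(x|L)^\alpha=Z_C(\alpha L)/Z_C(L)^\alpha$, we have

$$
H_\alpha(p_C)-H_\alpha(p_0)=\frac{\alpha}{\alpha-1}\Big(\frac{w(\alpha)}\alpha-w(1)\Big)>0,\qquad \alpha\ne1,\infty .
$$

At $\alpha=1$ the difference is $w'(1)-w(1)>0$. At $\alpha=\infty$ it is $\lim_{\beta\to\infty}w(\beta)/\beta-w(1)>0$. ∎

*Remark.* The surface tension of an Ising or Potts ferromagnet is a limit of $w(\beta)/(\beta\cdot\text{area})$, where the frustration comes from a mixed boundary condition. By Theorem 3.2 it is non-increasing in temperature wherever the limit exists. This holds in every dimension and direction, and for arbitrary ferromagnetic couplings.

The next statement does for marginals what TRW does for the partition function.

**Corollary 3.4** [Re-Weighted Lower Bounds on Marginals]. Suppose $0\le J^{(i)}\le J$, $\theta_i\ge0$ and $\sum_i\theta_iJ^{(i)}\le J$. Then, for every nonempty $A\subseteq\mathcal V$,

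$$
\operatorname{artanh}\langle x_A\rangle_J\ \ge\ \sum_i\theta_i\operatorname{artanh}\langle x_A\rangle_{J^{(i)}} . \tag{9}
$$

In particular,

$$
K_A(tJ)\le tK_A(J),\qquad0\le t\le1 . \tag{10}
$$

*Proof.* Combine Lemma 2.1(b) with Theorem 3.1. ∎

If each $J^{(i)}$ consists of fields and a forest of pair couplings, each term on the right of (9) can be computed in linear time.

**Corollary 3.5** [Power Inequalities]. Let $\gamma\ge1$. Every cluster system satisfies $\mu_{\gamma L}(D)\le\mu_L(D)^\gamma$.

Suppose also that $Q(\omega\cup\{e\})\ge Q(\omega)/q$ for all $\omega$ and $e$, as holds for the random-cluster measure. For $L>0$ put $\hat p_e(L)=(\mathrm e^{L_e}-1)/(\mathrm e^{L_e}-1+q)$. If $\hat p_e(L')=\hat p_e(L)^\gamma$ for all $e$, then

$$
\mu_{L'}(U)\le\mu_L(U)^\gamma\qquad\text{for every increasing event }U .
$$

In particular, for attractive Ising models, $\tanh J'_e=(\tanh J_e)^\gamma$ for all $e$ implies $\langle x_A\rangle_{J'}\le\langle x_A\rangle_J^\gamma$.

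*Proof.* The first claim restates Theorem 3.2. For the second, we may assume that $U$ is nonempty. The complement $\bar\omega=\mathcal E\setminus\omega$ has a law of the form (3), with $\bar Q(\bar\omega)=Q(\omega)q^{|\omega|}$ and $\bar L_e=-\log\hat p_e$. The function $\bar Q$ is non-increasing and log-supermodular, and $U$ is a decreasing event in $\bar\omega$. The first claim now applies.

For Ising models take $q=2$ and $L=2J$, so that $\hat p_e=\tanh J_e$. The expansion in Lemma 2.1 gives $\langle x_A\rangle_J=\mu_L(U)$ for the increasing event $U=\{\omega:x_A\equiv1\text{ on }\Gamma_\omega\}$. ∎

The exponent for increasing events is optimal for every $q\ge1$, because connection events on a tree give equality.

## 4 Fractional Weights for Exact Marginals

We return to the setting of Section 2.3. For $e=\{a,b\}$, let $p_e$ be the true marginal of $(x_a,x_b)$, and set

$$
c_e=\langle x_ax_b\rangle_J,\qquad K_e=\operatorname{artanh}c_e,\qquad \delta_e=K_e-J_e,\qquad \rho^*_e=\frac{J_e}{K_e}.
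$$

Let $\operatorname{cut}_e$ be the minimum $J$-weight of a cut separating $a$ from $b$. Let $\Lambda$ be any upper bound on the weighted degrees $\sum_{e\ni a}J_e$.

**Theorem 4.1** [Temperature Interpolates between BP and TRW].

(i) The true marginals form an FBP fixed point if and only if $\rho=\rho^*$. Moreover $0<\rho_e^*\le1$, and $\rho_e^*=1$ exactly when $e$ is a bridge.

(ii) The weight $\rho_e^*(\beta J)$ is non-increasing in $\beta$. It tends to $1$ as $\beta\to0$, and to $J_e/\operatorname{cut}_e$ as $\beta\to\infty$.

(iii) For every nonempty $S\subseteq\mathcal V$,

$$
\sum_{e\subseteq S}\rho^*_e\,c_e\le|S|-1 . \tag{11}
$$

*Proof.* See Appendix B. ∎

Together with nonnegativity, the constraints in (11) describe the convex hull of the forests (Edmonds, 1971). Hence at every temperature there is a TRW weight vector with $\rho^*_e\le\rho_e^{\mathrm{TRW}}/c_e$ for all $e$. As $\beta\to\infty$ we have $c_e\to1$, so the limiting weights lie in the forest polytope.

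At high temperature, $\rho^*$ is close to the BP weights, which give a *lower* bound on $Z$. Nevertheless, $\rho^*$ always gives an upper bound.

**Theorem 4.2** [Exact Marginals Overestimate $Z$]. We have

$$
\Delta:=N\log2+\sum_e\rho^*_e\log\cosh K_e-\log Z\ \ge\ \frac1{15\Lambda^4}\sum_eJ_e\delta_e^3 . \tag{12}
$$

Consequently $Z^{(\rho)}\ge Z$ for all $0<\rho\le\rho^*$. This inequality is strict if the graph contains a cycle.

*Proof.* See Appendix C.1. ∎

**Theorem 4.3** [Trade-Off between Marginals and Free Energy]. There is a constant $C_\Lambda$, depending only on $\Lambda$, such that for all weights $\rho\in(0,\infty)^{\mathcal E}$ and every FBP fixed point $\mathcal B$,

$$
\big(\Phi_\rho(\mathcal B)-\log Z\big)+C_\Lambda\sum_e\|\mathcal B_e-p_e\|_1\ \ge\ \Delta . \tag{13}
$$

*Proof.* See Appendix C.2. ∎

*Remark.* We do not prove that the true marginals are the global maximizer of $\Phi_{\rho^*}$, and none of our results requires it. Theorem 4.3 covers every fixed point, including the global maximizers.

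## 5 Examples

### 5.1 Role of the Hypotheses

The condition $L^{(i)}\le L$ cannot be dropped from (8). The choice $L^{(1)}=2L$, $\theta_1=1/2$ would give $W(2L)\le2W(L)$. By Theorem 3.2, this fails for every frustrated coset model. Since $W(0)=0$, it also shows that $W$ is not concave in these models.

The range $q\ge1$ for random-cluster measures is optimal as well. For a single edge and $D=\{\emptyset\}$, we have $W(L)=\log\big(1+(\mathrm e^L-1)/q\big)$. For $q<1$ this function is strictly concave, so $W(L)/L$ is strictly decreasing.

### 5.2 Packings That Are Not Integral

Consider the antiferromagnet on the complete graph with four nodes, with all couplings equal to $-J$. A single triangle has frustration free energy $W_\triangle(J)=2\operatorname{artanh}(\tanh^3J)$. Each edge lies in two of the four triangles, so the weights $\theta_i=1/2$ give

$$
W\ge2W_\triangle(J).
$$

Both sides equal $4J+O(1)$ as $J\to\infty$. Integer packings of one triangle, or of all four at half strength, give only $W_\triangle(J)$ and $4W_\triangle(J/2)$. Both are strictly smaller.

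Similarly, each bond of a box in $\mathbb Z^d$ lies in $d-1$ of its coordinate hyperplane slices. For any pattern of signs, (8) gives the Loomis–Whitney-type bound

$$
W_{\rm box}\ge\frac1{d-1}\sum_{\rm slices}W_{\rm slice}.
$$

### 5.3 The Homogeneous Square Lattice

At the critical coupling $J_c=\frac12\log(1+\sqrt2)$, the infinite-volume edge correlation is $1/\sqrt2$ (Onsager, 1944). Hence $K_e=2J_c$ and $\rho^*=1/2$, which is the uniform TRW weight. By Theorem 4.1(ii), the exact weight lies between the TRW and BP values throughout the high-temperature phase, and is at most the TRW value in the ordered phase.

### 5.4 Marginals in Large Random Ensembles

Take the zero-field $n\times n$ grid with independent couplings uniform on $(0,1)$. Behjoo & Chertkov (2024) use this ensemble to study the concentration of $\lambda_*$. Here $N=n^2$, and we may take $\Lambda=4$.

Choose $\lfloor n/2\rfloor^2$ disjoint unit squares. Independently, with probability $1/16$, each has all four couplings at least $1/2$. By Eq. (18) below, every edge of such a square has $\delta_e\ge\tanh^3(1/2)$. Theorem 4.2 and Hoeffding's inequality give $\Delta\ge c_0N$ with probability $1-\mathrm e^{-\Omega(N)}$, for an absolute constant $c_0>0$.

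On this event, Theorem 4.3 shows that for all weights $\rho$ and every maximizer $\mathcal B$,

$$
\log Z^{(\rho)}\le\log Z+\frac{c_0N}2\quad\Longrightarrow\quad\frac1N\sum_e\|\mathcal B_e-p_e\|_1\ge\frac{c_0}{2C_4}.
$$

Thus the edge marginals at $\lambda_*$ are not asymptotically exact. Fitting a separate weight to every edge of every instance cannot make both them and the free energy per node exact. This example does not address node marginals in a nonzero field.

## 6 Conclusions and Path Forward

The cost of frustrating a ferromagnet obeys a fractional packing inequality. Packing a model into its own colder copy shows that frustration increases entropy, and packing subgraphs gives bounds on marginals. For fractional inference, the same inequality shows that exact marginals always lead to an overestimate of $Z$ on graphs with cycles.

We leave the following questions open:

- Does Theorem 3.3 hold for the XY and Villain models? This would imply that the spin stiffness is monotone in temperature. Our proof uses the fact that an intersection of cosets is either empty or of full size, and we know of no substitute for it in these models.
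- Are the true marginals always the global maximizer of $\Phi_{\rho^*}$?
- Can the bound (9) be optimized efficiently over all packings of forests?

## A Proof of Theorems 3.1 and 3.2

The quantity $W(L)$ is the relative entropy needed to force $\mu_L$ into $D$. We split this cost among the elements of $\mathcal E$. We then force $\mu_{L'}$ into $D$ by imitation, paying at most the fraction $L'_e/L_e$ of the cost at each element $e$.

Elements with $L_e=0$ can be deleted and given $y_e=0$. By continuity, it then suffices to treat $0<L'_e\le L_e$ for all $e$. Label $\mathcal E=\{1,\dots,M\}$ in any order, and write $\omega_{<e}=\omega\cap\{1,\dots,e-1\}$ and $t_e=L'_e/L_e$.

We use the FKG inequality (Fortuin et al., 1971) in the following form. Let $\pi'$ be a strictly positive log-supermodular probability measure on the subsets of a finite set. If $\pi$ is a probability measure and $\pi/\pi'$ is non-decreasing, then $\mathbb E_\pi f\ge\mathbb E_{\pi'}f$ for every non-decreasing $f$.

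### A.1 Conditional Probabilities

Log-supermodularity implies that, for fixed $S$, the ratio $Q(\omega\cup S)/Q(\omega)$ is non-decreasing on sets $\omega$ disjoint from $S$. In particular,

$$
R_e(\omega)=\frac{Q(\omega\cup\{e\})}{Q(\omega)}\in(0,1]
$$

is non-decreasing on sets not containing $e$.

For $\eta\subseteq\{1,\dots,e-1\}$, let $\pi_{\eta,L}$ be the law on sets $\xi\subseteq\{e+1,\dots,M\}$ proportional to $Q(\eta\cup\xi)\prod_{f\in\xi}(\mathrm e^{L_f}-1)$. Define

$$
\kappa_e(\eta,L)=\mathbb E_{\pi_{\eta,L}}R_e(\eta\cup\xi)\in(0,1].
$$

Given $\omega_{<e}=\eta$, the odds that $e\in\omega$ under $\mu_L$ are $(\mathrm e^{L_e}-1)\kappa_e(\eta,L)$. Therefore

$$
\mu_L(e\notin\omega\mid\omega_{<e}=\eta)=\mathrm e^{-u_e(\eta,L)},\qquad 
u_e(\eta,L)=\log\big(1+\kappa_e(\eta,L)(\mathrm e^{L_e}-1)\big).
$$

We also define

$$
g_{e,\eta}(t)=\log\big(1+\kappa_e(\eta,L)(\mathrm e^{tL_e}-1)\big).
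$$

This is the logarithmic moment generating function of a scaled Bernoulli variable. It is convex, and strictly convex when $\kappa_e(\eta,L)<1$. It satisfies $g_{e,\eta}(0)=0$ and $g_{e,\eta}(1)=u_e(\eta,L)>0$.

**Lemma A.1.** If $\eta'\subseteq\eta$, then

$$
u_e(\eta',L')\le g_{e,\eta}(t_e)\le t_e\,u_e(\eta,L). \tag{14}
$$

*Proof.* The measure $\pi_{\eta',L'}$ is log-supermodular, and

$$
\frac{\pi_{\eta,L}(\xi)}{\pi_{\eta',L'}(\xi)}\propto\frac{Q(\eta\cup\xi)}{Q(\eta'\cup\xi)}\prod_{f\in\xi}\frac{\mathrm e^{L_f}-1}{\mathrm e^{L'_f}-1}
$$

is non-decreasing in $\xi$. Monotonicity of $R_e$ and the FKG inequality give

$$
\kappa_e(\eta',L')\le\mathbb E_{\pi_{\eta',L'}}R_e(\eta\cup\xi)\le\kappa_e(\eta,L).
$$

This proves the first inequality in (14). The second follows from convexity of $g_{e,\eta}$. ∎

### A.2 The Cost of One Step

Let $\operatorname{kl}(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}$.

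**Lemma A.2.** Let $r\in[0,1]$, $0<u'\le u$ and $r'=\min\{r,1-\mathrm e^{-u'}\}$. Then

$$
\operatorname{kl}\big(r'\,\|\,1-\mathrm e^{-u'}\big)\le\frac{u'}u\operatorname{kl}\big(r\,\|\,1-\mathrm e^{-u}\big).
$$

*Proof.* If $r\ge1-\mathrm e^{-u'}$, the left side is zero. Otherwise $r'=r$, and $u_0=-\log(1-r)$ lies in $[0,u')$. Consider

$$
\varphi(v)=\operatorname{kl}(r\|1-\mathrm e^{-v})=\text{const}-r\log(1-\mathrm e^{-v})+(1-r)v ,
$$

which equals $v$ when $r=0$. This function is convex on $[u_0,\infty)$ and vanishes at $u_0$. Hence

$$
\varphi(u')\le\frac{u'-u_0}{u-u_0}\,\varphi(u)\le\frac{u'}u\,\varphi(u).\qquad∎
$$

### A.3 The Coupling

Let $\nu=\mu_L(\cdot\mid D)$. For each history $\eta$ of positive $\nu$-probability, put

$$
r_e(\eta)=\nu(e\in\omega\mid\omega_{<e}=\eta),\qquad 
\ell_e(\eta)=\operatorname{kl}\big(r_e(\eta)\,\|\,1-\mathrm e^{-u_e(\eta,L)}\big).
$$

The chain rule for relative entropy gives

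$$
W(L)=\operatorname{KL}(\nu\|\mu_L)=\sum_e\mathbb E_\nu\,\ell_e(\omega_{<e}). \tag{15}
$$

Define $y_e=\mathbb E_\nu\,\ell_e(\omega_{<e})/L_e$. This vector is nonnegative, does not depend on $L'$, and satisfies the equality in (7).

Take independent uniform variables $\zeta_1,\dots,\zeta_M$ on $(0,1)$. Build two sets $\omega$ and $\omega'$, one element at a time, as follows. At step $e$, put

$$
p'_e=1-\mathrm e^{-u_e(\omega'_{<e},L')},\qquad r'_e=\min\{r_e(\omega_{<e}),\,p'_e\}.
$$

Include $e$ in $\omega$ if $\zeta_e<r_e(\omega_{<e})$, and include it in $\omega'$ if $\zeta_e<r'_e$.

Then $\omega$ has law $\nu$, and $\omega'\subseteq\omega$. Since $D$ is closed under subsets, the law $\nu'$ of $\omega'$ is supported on $D$. It follows that

$$
\operatorname{KL}(\nu'\|\mu_{L'})=\operatorname{KL}\big(\nu'\,\|\,\mu_{L'}(\cdot\mid D)\big)+W(L')\ge W(L').
$$

Given $\omega'_{<e}$, the probability that $e\in\omega'$ is $\mathbb E[r'_e\mid\omega'_{<e}]$, and the value of $p'_e$ is determined. The chain rule and the convexity of $\operatorname{kl}$ in its first argument give

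$$
W(L')\le\sum_e\mathbb E\operatorname{kl}\big(\mathbb E[r'_e\mid\omega'_{<e}]\,\big\|\,p'_e\big)\le\sum_e\mathbb E\operatorname{kl}(r'_e\|p'_e).
$$

Apply Lemma A.2 with $u'=u_e(\omega'_{<e},L')$ and $u=u_e(\omega_{<e},L)$. Lemma A.1 shows that $u'\le u$ and bounds the ratio $u'/u$. We obtain

$$
W(L')\le\sum_e\mathbb E_\nu\left[\frac{g_{e,\omega_{<e}}(t_e)}{g_{e,\omega_{<e}}(1)}\,\ell_e(\omega_{<e})\right]
\le\sum_et_e\,\mathbb E_\nu\,\ell_e(\omega_{<e})=\sum_ey_eL'_e . \tag{16}
$$

This proves (7). Finally,

$$
\sum_i\theta_iW(L^{(i)})\le\sum_ey_e\sum_i\theta_iL_e^{(i)}\le\sum_ey_eL_e=W(L),
$$

which is (8). ∎

### A.4 Strict Inequality in Theorem 3.2

Replacing $L$ by $\beta L$, we may assume $\beta=1$. Take $L'=tL$ in the first inequality of (16) and subtract it from (15). Divide by $1-t$ and let $t\uparrow1$. For every ordering of $\mathcal E$, this yields

$$
w'(1)\ge\sum_e\mathbb E_\nu\left[\frac{g'_{e,\omega_{<e}}(1)}{g_{e,\omega_{<e}}(1)}\,\ell_e(\omega_{<e})\right]. \tag{17}
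$$

Each ratio is at least one by convexity, so $w'(1)\ge w(1)$. Since $\mu_L$ has full support and $D\ne2^{\mathcal E}$, we have $w(1)>0$. Hence some partial derivative

$$
\frac{\partial W}{\partial L_e}=\frac{\mu_L(e\in\omega)-\nu(e\in\omega)}{1-\mathrm e^{-L_e}}
$$

is nonzero. Choose an ordering in which this element comes first. Then $\ell_1(\emptyset)>0$.

By assumption $R_1(\emptyset)<1$, and $\xi=\emptyset$ has positive probability, so $\kappa_1(\emptyset,L)<1$. Thus $g_{1,\emptyset}$ is strictly convex, and the first ratio in (17) exceeds one. Comparing with (15) gives $w'(1)>w(1)$. ∎

## B Proof of Theorem 4.1

Write $c_e(t)$, $K_e(t)$ and $\delta_e(t)$ for the quantities of Section 4 at couplings $tJ$.

The number $K_e$ is half the log-odds of the event $x_ax_b=1$, and the edge $e$ contributes exactly $J_e$ to it. Therefore $\tanh\delta_e$ is the correlation of $x_a$ and $x_b$ in the graph with $e$ removed. It is zero if $e$ is a bridge. For any path $P$ from $a$ to $b$ that avoids $e$, Griffiths' monotonicity (the one-term case of (9)) gives

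$$
\delta_e\ge\tanh\delta_e\ge\prod_{f\in P}\tanh J_f>0 . \tag{18}
$$

Once $e$ is removed, $x_a$ and $x_b$ are independent given the other spins. At couplings $tJ$, their conditional means are at most $\tanh(t\Lambda)$ in absolute value. Hence

$$
0\le\delta_e(t)\le\operatorname{artanh}\big(\tanh^2(t\Lambda)\big)=\tfrac12\log\cosh(2t\Lambda)\le t^2\Lambda^2 . \tag{19}
$$

**(i)** The true marginals have $m_a=0$ and $k(p_e)=K_e$. If they are stationary, (5) forces $\rho=\rho^*$. Conversely, at $\rho=\rho^*$ they coincide with the symmetric fixed point. The remaining claims follow from $\rho_e^*=J_e/(J_e+\delta_e)$ and (18).

**(ii)** We have $\rho_e^*(\beta J)=J_e/(K_e(\beta)/\beta)$, so monotonicity follows from (10). The limit as $\beta\to0$ follows from (19).

The maximum of $\sum_fJ_fx_f$ subject to $x_a=x_b$ is $\sum_fJ_f$. Subject to $x_a\ne x_b$, it is $\sum_fJ_f-2\operatorname{cut}_e$. Hence $K_e(\beta)/\beta\to\operatorname{cut}_e$ as $\beta\to\infty$.

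**(iii)** Let $\phi_t$ be the random-cluster measure with $q=2$ and $L=2tJ$. The Edwards–Sokal coupling (Grimmett, 2006, Chapter 1) gives

$$
\phi_t(a\leftrightarrow b)=c_e(t),\qquad\phi_t(e\in\omega)=(1-\mathrm e^{-2tJ_e})\,\frac{1+c_e(t)}2 .
$$

Let $\mathsf n_S(\omega)$ be the number of components that meet $S$. This is a non-increasing function of $\omega$. For $t>0$,

$$
-\frac d{dt}\mathbb E_{\phi_t}\mathsf n_S=\sum_e\frac{2J_e}{1-\mathrm e^{-2tJ_e}}\operatorname{Cov}_{\phi_t}\big(\mathbf 1[e\in\omega],-\mathsf n_S\big).
$$

Every term is nonnegative by FKG. The same inequality shows that the law of $\omega\setminus\{e\}$ given $e\in\omega$ dominates its law given $e\notin\omega$. For $e=\{a,b\}\subseteq S$, it follows that

$$
\begin{aligned}
\mathbb E[\mathsf n_S\mid e\notin\omega]-\mathbb E[\mathsf n_S\mid e\in\omega]
&\ge\mathbb E\big[\mathsf n_S(\omega)-\mathsf n_S(\omega\cup\{e\})\,\big|\,e\notin\omega\big]\\
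&=\phi_t(a\not\leftrightarrow b\mid e\notin\omega).
\end{aligned}
$$

The covariance equals the left side multiplied by $\phi_t(e\in\omega)\phi_t(e\notin\omega)$. Since $a\not\leftrightarrow b$ implies $e\notin\omega$, the covariance is at least $\phi_t(e\in\omega)(1-c_e(t))$. Using (10), we obtain for $0<t\le1$

$$
-\frac d{dt}\mathbb E_{\phi_t}\mathsf n_S\ge\sum_{e\subseteq S}J_e\big(1-c_e(t)^2\big)\ge\sum_{e\subseteq S}\frac{J_e}{\cosh^2(tK_e)} .
$$

Integrate over $t\in[0,1]$. The left side gives at most $|S|-1$. The right side gives $\sum_{e\subseteq S}J_e\tanh(K_e)/K_e$, which proves (11). ∎

## C Proof of Theorems 4.2 and 4.3

### C.1 The Gap at the Exact Weights

Since $\frac d{dt}\log Z(tJ)=\sum_eJ_e\tanh K_e(t)$ and $Z(0)=2^N$, we have

$$
\Delta=\sum_eJ_e\int_0^1\big[\tanh(tK_e)-\tanh K_e(t)\big]\,dt .
$$

By (10), every integrand is nonnegative on all of $[0,1]$. We may therefore bound it from below by restricting to $t\le t_0:=\delta_e/\Lambda^2$. Note that $t_0\le1$ by (19).

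Conditioning on all spins other than $x_a$ gives $c_e\le\tanh\Lambda$, so $\delta_e\le K_e\le\Lambda$. For $t\le t_0$ we thus have $0\le K_e(t)\le tK_e\le1$. On $[0,1]$, the derivative of $\tanh$ exceeds $2/5$. Moreover, by (19),

$$
tK_e-K_e(t)=t\delta_e-\delta_e(t)\ge t\delta_e-t^2\Lambda^2 .
$$

The integral for the edge $e$ is therefore at least

$$
\frac25\int_0^{t_0}(t\delta_e-t^2\Lambda^2)\,dt=\frac{\delta_e^3}{15\Lambda^4},
$$

which proves (12).

By (6), the value of $\Phi_{\rho^*}$ at the true marginals is $\log Z+\Delta$. Since $I\ge0$, the functional $\Phi_\rho$ is non-increasing in $\rho$. Hence $\log Z^{(\rho)}\ge\log Z+\Delta$ for $\rho\le\rho^*$. If the graph contains a cycle, (18) gives $\Delta>0$. ∎

### C.2 Eliminating the Weights

For a strictly positive $2\times2$ probability table $b$, let $c(b)$ be the mean of the product of its two spins. At a fixed point, (5) gives $\rho_e=J_e/k(\mathcal B_e)$. Therefore

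$$
\Phi_\rho(\mathcal B)=\sum_aH(\mathcal B_a)+\sum_eJ_e\Psi(\mathcal B_e),\qquad\Psi(b)=c(b)-\frac{I(b)}{k(b)} . \tag{20}
$$

The right side does not involve $\rho$. At the true marginals it equals $\log Z+\Delta$.

Fix the two marginals of $b$ and vary $c$. Then $dI/dc=k$ and $dk/dc=\frac1{16}\sum_{x,x'}1/b(x,x')>0$. The value of $k$ ranges over all of $\mathbb R$, and $I=0$ when $k=0$. Let $c_b(z)$ be the value of $c$ at which $k=z$. By the implicit function theorem, it is smooth in $(b,z)$. Integration by parts gives

$$
\Psi(b)=\int_0^1c_b\big(t\,k(b)\big)\,dt .
$$

So $\Psi$ extends smoothly to all strictly positive tables, and $|\Psi|\le1$.

The true tables lie in the compact set $\{\frac14(1+c\,xx'):0\le c\le\tanh\Lambda\}$, whose members are strictly positive. The function $\Psi$ is Lipschitz near this set and bounded everywhere. Hence there is a constant $C'_\Lambda$ such that

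$$
|\Psi(b)-\Psi(p_e)|\le C'_\Lambda\|b-p_e\|_1\qquad\text{for all strictly positive }b .
$$

Finally, concavity of the entropy gives $H(\mathcal B_a)\ge(1-|m_a|)\log2$, and $|m_a|\le\|\mathcal B_e-p_e\|_1$ for every $e\ni a$. Assign each node to one incident edge, so that each edge receives at most two nodes. Since $J_e\le\Lambda$, Eq. (20) yields

$$
\Phi_\rho(\mathcal B)\ge\log Z+\Delta-\big(2\log2+\Lambda C'_\Lambda\big)\sum_e\|\mathcal B_e-p_e\|_1 ,
$$

which is (13). ∎
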